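\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\Ps}{\mathrm{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\err}[1]{\lVert#1\rVert_{s\to0}}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\proj}{proj}
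\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Minimax Operator Learning for the Schr\"odinger Equation:\\ Faster Rates, Exact Unitarity, and Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how accurately the evolution operator of the time-dependent Schr\"odinger equation on $\T^d$ can be learned from $n$ calls to an $\varepsilon$-accurate solver, uniformly over initial waves in $\Hc^s$. Patel, Subedi and Tewari obtained the error $\varepsilon\gamma_n+n^{-s/d}$, where $\gamma_n$ is unbounded if $2s\le d$, and asked whether another surrogate can do better. We give an exactly unitary surrogate, trained on superpositions of Fourier modes, for which the smoothness of the potential adds to that of the wave. For $C^r$ potentials and $2s>d$, its error is $O(\varepsilon+n^{-(s+r)/d})$. With no assumption on the potential, it lowers the factor at $2s=d$ from $\sqrt{\log n}$ to $\sqrt{\log\log n}$. Over classes of possibly nonlocal potentials, we determine the minimax error of deterministic adaptive learners in every regime. The result is sharp up to constants, except for logarithms at two values of $s$. In the original setting it has no exceptions, and the lower bound holds for smooth real potentials whenever $\varepsilon>0$. We also treat randomized learners, solvers that are accurate only on Fourier modes, and time generalization.
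\end{abstract}

\section{Introduction}

Many design problems require the same Schr\"odinger equation to be solved for a large number of initial waves. Operator learning replaces these solves by a surrogate for the evolution operator $\F$. Every training example costs one run of a numerical solver and carries that solver's error. It is therefore important to know how many runs are needed and how much their errors are amplified.

Patel, Subedi and Tewari \cite{PST} gave a guarantee for this problem that is uniform over initial waves. They query an $\varepsilon$-accurate solver on about $n$ low Fourier modes and extend by linearity. Their main theorem \cite[Theorem 3]{PST} bounds the error on a wave $\psi$ by
\begin{equation}\label{eq:old}
\norm{\psi}_{\Hc^s}\big(\varepsilon\gamma_n+3^sn^{-s/d}\big),\qquad
\gamma_n\asymp\begin{cases}1,&2s>d,\\ \sqrt{\log n},&2s=d,\\ n^{1/2-s/d},&2s<d.\end{cases}
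\end{equation}
They show that \eqref{eq:old} is tight for their estimator and leave its optimality among all surrogates open \cite[Section 4.2]{PST}.

We show that both terms of \eqref{eq:old} can be improved, and we determine by how much. Let $r\ge0$ be the spatial smoothness of the potential. The case $r=0$ is the setting of \eqref{eq:old}. No regularity in time is assumed.
\begin{itemize}
\item[(i)] \textbf{(Faster Rates)} For $2s>d$ we obtain the error $\varepsilon+n^{-(s+r)/d}$. The accuracy of the solver is thus reached after $\varepsilon^{-d/(s+r)}$ queries instead of $\varepsilon^{-d/s}$. For $2s=d$ we obtain $\varepsilon\sqrt{\log\log n}+n^{-(s+r)/d}$, which is new even for $r=0$. For every $s$, our bound tends to $O(\varepsilon)$ as $n\to\infty$ (Theorem \ref{thm:upper}).
\item[(ii)] \textbf{(Minimax Optimality)} We prove matching lower bounds for adaptive queries and arbitrary surrogates, linear or not. This answers the question in \cite{PST} (Theorem \ref{thm:lower}).
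\item[(iii)] \textbf{(Access to the Solver)} The bounds in (i) need the solver to be accurate on superpositions of modes. We also find the minimax rate when it is accurate only on single modes, which is the literal hypothesis of \cite{PST}, and the rate for randomized learners up to logarithms (Theorems \ref{thm:modes} and \ref{thm:random}).
\item[(iv)] \textbf{(Unitarity and Time Generalization)} The surrogate is unitary on all of $L^2$, even if the solver is not. For time-independent potentials, its error after $q$ steps is at most linear in $q$ (Proposition \ref{prop:unitary} and Corollary \ref{cor:time}).
\end{itemize}

\subsection{Related Works on Operator Learning and Matrix Probing}

Neural surrogates for Schr\"odinger dynamics were studied empirically by Mizera \cite{Miz}, among others. The work closest to ours is \cite{PST}, which builds on the active data collection of Subedi and Tewari \cite{ST}. We know of no later improvement of \eqref{eq:old}. Rates for learning linear operators from random inputs with random noise appear in \cite{HKNS}. In that model, Chen and Sanz-Alonso obtain minimax rates in Sobolev operator norms \cite{CSb} and rates for elliptic pseudo-differential operators, which are super-algebraic without noise \cite{CSa}. Our solver errors are worst-case and do not average out.

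Recovering a banded matrix from sums of well-separated coordinate vectors is known as probing and goes back to Curtis, Powell and Reid \cite{CPR}. It is analyzed for matrices with exponential decay in \cite{FSS,PN}. Related designs identify operators with bandlimited symbols \cite{KP} and, across several scales, elliptic solution operators \cite{SO}. See \cite{Ams} for a broader account of learning from matrix-vector products. Our comb queries are these probing vectors. Our contribution is their sharp analysis under algebraic decay, Sobolev loss and solver error, together with the division of the budget among scales.

The logarithm in our rate has the same origin as the one in the bounds of Carl and Pajor \cite{CP} and Gluskin \cite{Glu} for polytopes with few vertices. We need a weighted version, which we derive from the random walk of Lovett and Meka \cite{LM}. To realize hard instances by real potentials, we adapt the small-time control methods of Duca and Nersesyan \cite{DN} and Beauchard and Pozzoli \cite{BP}.

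\section{Preliminaries}

Let $\T^d=\mathbb R^d/\Z^d$ and $\varphi_k(x)=e^{2\pi\ii k\cdot x}$. The symbol $\norm{\cdot}$ denotes the $L^2$ norm of a function or the $L^2$ operator norm. For real $\theta$, let
\[
\norm{f}_{\Hc^\theta}^2=\sum_{k\in\Z^d}(1+|k|_2^2)^\theta|\ip{f}{\varphi_k}|^2.
\]
We write $(w\otimes v)u=\ip uv w$. For $S\subseteq\Z^d$, let $X_S$ be the closed span of $\{\varphi_k:k\in S\}$ and $\Pi_S$ the orthogonal projection onto it. The projection onto a general subspace $Y$ is $\proj_Y$. Distances in $\Z^d$ are taken in $\ell^\infty$.

Throughout, $s>0$, $r\ge0$, $n\ge1$ and $0\le\varepsilon\le1$. The constants $c,C$ and those in $\lesssim$, $\gtrsim$, $\asymp$ depend only on $d,s,r$ and the bounds $M,K$ below.

\subsection{Time-Dependent Schr\"odinger Equation}

In suitable units the equation is $\ii\partial_t\psi=(-\Delta+V(t))\psi$ on $[0,T]$. We allow $V(t)$ to be any strongly measurable family of bounded self-adjoint operators with integrable norm. The potential is \emph{local} if $V(t)$ is multiplication by a real function. Let $\F$ be the evolution operator at time $T$, and let $\F_0=e^{\ii T\Delta}$.

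We measure smoothness by how far an operator moves frequencies, in the spirit of the off-diagonal decay classes of \cite{GK}. Define
\[
\omega_A(b)=\sup_{\dist(S,S')\ge b}\norm{\Pi_{S'}A\Pi_S},\qquad
[A]_r=\max\Big\{\norm A,\ \sup_{b>0}b^r\omega_A(b)\Big\}.
\]
For a fixed $M>0$, let $\Fc_r$ be the set of evolution operators with $\int_0^T[V(t)]_r\,dt\le M$.

Local potentials in the H\"older space $C^r$ satisfy $[V]_r\lesssim\norm V_{C^r}$. Indeed, for $b\ge1$, Jackson's theorem gives a trigonometric polynomial with frequencies $|k|_\infty<b$ that is uniformly within $Cb^{-r}\norm V_{C^r}$ of $V$. This polynomial contributes nothing to $\omega_V(b)$. The class also admits nonlocal terms, such as separable or momentum-dependent potentials. The evolution operator inherits the decay (proof in Appendix \ref{app:basic}).

\begin{lemma}\label{lem:decay}
Every $\F\in\Fc_r$ satisfies $[\F]_r\le1+\sum_{p\ge1}p^{r+1}M^p/p!$.
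\end{lemma}

\subsection{Problem Formulation and Goal}

A learner submits at most $n$ unit vectors of $L^2$ to a solver $\Ps$, and each query may depend on the earlier answers. It then returns a map $\widehat\F$, which need not be linear. Its error is $\err{\widehat\F-\F}$, where
\[
\err A=\sup\big\{\norm{A(\psi)}/\norm\psi_{\Hc^s}:\ \psi\in\Hc^s,\ \norm\psi=1\big\}.
\]
This is the quantity controlled by \eqref{eq:old}. For linear $A$ it is the norm from $\Hc^s$ to $L^2$. Learners are deterministic unless stated otherwise.

\begin{assumption}\label{ass:solver}
The solver, which need not be linear, satisfies $\norm{\Ps(u)-\F u}\le\varepsilon$ for unit vectors $u$.
\end{assumption}

Our upper bounds use this inequality only at the submitted queries, all of which are trigonometric polynomials. Assumption 2 of \cite{PST} imposes it only on Fourier modes, the inputs used there. We treat that weaker hypothesis in Section \ref{sec:access}.

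\section{Data Collection Strategy and Estimator}

We use two kinds of queries. At low frequencies there are more queries available than modes, and the surplus is used to stop solver errors from aligning. At high frequencies there are fewer queries than modes. There we place many distant modes in one query, and Lemma \ref{lem:decay} lets us separate their responses.

The balance between solver error and truncation is described by
\begin{equation}\label{eq:rho}
\Gamma_{m,n}=\Big(1+\sum_{p=1}^m\frac{p^{-2s/d}}{\log(en/p)}\Big)^{1/2},\qquad
\rho_r(n,\varepsilon)=\min_{1\le m\le n}\big\{\varepsilon\Gamma_{m,n}+m^{-(s+r)/d}\big\}.
\end{equation}

\subsection{Estimator}\label{sec:estimator}

Let $\Lambda_0=S_0=\{0\}$. For $j\ge1$, let $\Lambda_j=\{-2^{j-1},\dots,2^{j-1}-1\}^d$ and $S_j=\Lambda_j\setminus\Lambda_{j-1}$. We construct approximations $G_j$ of $\F\Pi_{\Lambda_j}$, equal to zero for large $j$, and set
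\begin{equation}\label{eq:est}
\widetilde\F_n=\sum_{j\ge0}G_j\Pi_{S_j}.
\end{equation}
For a power of two $b$ with $1\le b\le2^j$, partition $\Lambda_j$ into tiles $Q=k_Q+\{0,\dots,b-1\}^d$, and let $Q^+=\{k:\dist(k,Q)\le b\}$. To \emph{glue} linear maps $G_Q:X_Q\to L^2$ means to form $\sum_Q\Pi_{Q^+}G_Q\Pi_Q$.

\medskip\noindent\textbf{Net queries.} Given a cube $Q$ and an integer $\ell\ge1$, split $Q$ into $\lceil|Q|/\ell\rceil$ groups of at most $\ell$ modes. For each group, query a $\frac12$-net of the unit sphere of its span with at most $25^\ell$ points. On that span, let $G_Q$ be any linear map that is within $\varepsilon$ of all the answers. Such a map exists, since $\F$ is one.

\medskip\noindent\textbf{Comb queries.} Let $a,b$ be powers of two with $4\le4b\le a\le2^j$. Group the tiles of side $b$ into classes $\Cc$ according to $k_Q$ modulo $a$. Each class has $L=(2^j/a)^d$ tiles. Let $U_Q:\mathbb C^{b^d}\to X_Q$ send the basis vector $\mathbf e_p$ to $\varphi_{k_Q+p}$, for $p\in\{0,\dots,b-1\}^d$. Submit the $a^d$ queries $u_{\Cc,p}$ and define $G_Q$ by
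\begin{equation}\label{eq:comb}
u_{\Cc,p}=L^{-1/2}\sum_{Q\in\Cc}U_Q\mathbf e_p,\qquad G_Q(U_Q\mathbf e_p)=L^{1/2}\,\Ps(u_{\Cc,p})\quad(Q\in\Cc).
\end{equation}

\medskip\noindent\textbf{Low frequencies.} If $n<100$, take $\widetilde\F_n=0$. Otherwise let $J$ be the largest integer with $100\cdot2^{Jd}\le n$. Let $m$ attain the minimum in \eqref{eq:rho}, and let $\mu\le J$ be the largest integer with $2^{\mu d}\le m$. Put $\ell_j=1+\lfloor(J-j)/10\rfloor$.
\begin{itemize}
\item For $j\le\mu$, obtain $G_j$ from net queries on $\Lambda_j$ with $\ell=\ell_j$.
\item For $\mu<j\le J$, make net queries with $\ell=\ell_j$ on the tiles of side $2^\mu$, and glue.
\end{itemize}

\noindent\textbf{High frequencies.} If $r=0$, set $G_j=0$ for $j>J$. If $r>0$, define
\[
\sigma=\frac{rd}{d+2r},\qquad
\kappa=\begin{cases}\frac12\big(s+\max\{0,\frac d2-r\}\big),&s+r>\frac d2,\\[2pt] \frac d2-r,&s+r\le\frac d2,\end{cases}
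\qquad g(i)=(\varepsilon^{2/d}2^i)^\sigma+2^{i\kappa-Jr}.
\]
Here $g(i)$ bounds, up to a constant, the error that combs of period $2^J$ would achieve at scale $J+i$. Let $I$ be the least $i\ge1$ with $g(i)\ge1$, and set $G_{J+i}=0$ for $i\ge I$.

For $1\le i<I$, let $w_i=\min\{i,I-i\}$, let $a_i$ be the largest element of $2^{\Z}$ not exceeding $2^J/w_i^2$, and put $\varepsilon_i=\varepsilon(2^{J+i}/a_i)^{d/2}$.
\begin{itemize}
\item If $a_i<4$ or $\varepsilon_i>1$, set $G_{J+i}=0$.
\item Otherwise let $b_i$ be the largest power of two with $b_i\le a_i/4$ and $\varepsilon_ib_i^{r+d/2}\le1$. Make comb queries on $\Lambda_{J+i}$ with parameters $(a_i,b_i)$, and glue.
\end{itemize}

All queries are fixed in advance. Their number is at most
\[
\sum_{j\le J}2^{jd}25^{\ell_j}+2^{Jd}\sum_{1\le i<I}w_i^{-2}
\le2^{Jd}\Big(\frac{25}{1-25^{1/10}/2}+\frac{\pi^2}{3}\Big)\le n.
\]

\subsection{On Unitarity of the Estimator}

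The estimator of \cite{PST} is an isometry on the queried subspace, provided that the solver is one, and it vanishes on the orthogonal complement. The next result gives full unitarity, with no such condition on the solver, at the cost of a factor $3$. It applies to their estimator as well (proof in Appendix \ref{app:basic}).

\begin{proposition}\label{prop:unitary}
Let $\widetilde\F$ be linear with $\widetilde\F=\widetilde\F\Pi_\Lambda$ for a finite set $\Lambda$. A finite-dimensional semidefinite program produces from $\widetilde\F$ a unitary operator $\widehat\F$ on $L^2$ such that
\[
\err{\widehat\F-\F}\le3\err{\widetilde\F-\F}\qquad\text{for every unitary }\F.
\]
\end{proposition}

Our estimator $\widehat\F_n$ is the result of applying this proposition to \eqref{eq:est}.

\section{Error Analysis and Convergence Rates}

The rate in both our upper and lower bounds is
\begin{equation}\label{eq:rate}
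R_r(n,\varepsilon)=\rho_r(n,\varepsilon)+\Big(\frac{\varepsilon^2}{n}\Big)^{s/d}+
\begin{cases}n^{-s/(d-2r)},&s+r<d/2,\\0,&s+r\ge d/2.\end{cases}
\end{equation}
The last two terms are dominated by the first if $r=0$ or $2s\ge d$. We call $s$ \emph{exceptional} if $r>0$ and $s\in\{rd/(d+2r),\ d/2-r\}$. Both values are smaller than $d/2$.

\subsection{Upper Bounds}

\begin{theorem}[Upper Bound]\label{thm:upper}
Let $\F$ be unitary with $[\F]_r\le K$, and let Assumption \ref{ass:solver} hold. If $s$ is not exceptional, the unitary estimator $\widehat\F_n$ satisfies
\[
\norm{\widehat\F_n\psi-\F\psi}\lesssim R_r(n,\varepsilon)\,\norm\psi_{\Hc^s}\qquad\text{for all }\psi\in\Hc^s(\T^d).
\]
If $s$ is exceptional, the same bound holds with an extra factor $\log^C(en)$.
\end{theorem}

The theorem covers all of $\Fc_r$ by Lemma \ref{lem:decay}. With $r=0$ and $K=1$ it covers every unitary operator. Comparing the sum in \eqref{eq:rho} with an integral gives
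\[
\Gamma_{m,n}\asymp\begin{cases}
1,&2s>d,\\[3pt]
\Big(1+\log\frac{\log(en)}{\log(en/m)}\Big)^{1/2},&2s=d,\\[5pt]
1+m^{1/2-s/d}/\sqrt{\log(en/m)},&2s<d.\end{cases}
\]
Take $m=n$ when $2s\ge d$, and $m=\min\{n,\lceil\varepsilon^{-2d/(d+2r)}\rceil\}$ otherwise. For $n\ge3$ and non-exceptional $s$, this yields the following comparison.
\[
\renewcommand{\arraystretch}{1.5}
\begin{array}{c|c|c}
&\text{Bound \eqref{eq:old}}&\text{Theorem \ref{thm:upper}}\\\hline
2s>d&\varepsilon+n^{-\frac sd}&\varepsilon+n^{-\frac{s+r}d}\\
2s=d&\varepsilon\sqrt{\log n}+n^{-\frac sd}&\varepsilon\sqrt{\log\log n}+n^{-\frac{s+r}d}\\
2s<d&\varepsilon n^{\frac12-\frac sd}+n^{-\frac sd}&\varepsilon^{\frac{2(s+r)}{d+2r}}+(\varepsilon^2/n)^{\frac sd}+n^{-\alpha}
\end{array}
\]
Here $\alpha=(s+r)/d$ if $s+r\ge d/2$, and $\alpha=s/(d-2r)$ otherwise. In both cases $\alpha>s/d$ whenever $r>0$. The full rate is better still for large $n$. Since $\Gamma_{m,n}\to1$ for fixed $m$, we have $R_r(n,\varepsilon)\to\varepsilon$ as $n\to\infty$, whereas \eqref{eq:old} diverges for $2s\le d$ and $\varepsilon>0$.

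The proof is in Appendix \ref{app:upper}. Its main point is that gluing loses only a constant factor, however many tiles there are. Solver errors therefore accumulate within a tile but not across tiles.

\subsection{Lower Bounds}

\begin{theorem}[Lower Bound]\label{thm:lower}
Fix $T>0$ and a deterministic learner that makes $n$ adaptive queries. In each case below there are an evolution operator $\F$ of the stated kind and a solver satisfying Assumption \ref{ass:solver} for which the stated bound holds.
\begin{itemize}
\item[(i)] For all $s,r,n,\varepsilon$: $\F\in\Fc_r$ and $\err{\widehat\F-\F}\gtrsim R_r(n,\varepsilon)$.
\item[(ii)] For $\varepsilon>0$: $\F$ has a local potential in $C^\infty([0,T]\times\T^d)$, of unrestricted size, and $\err{\widehat\F-\F}\gtrsim R_0(n,\varepsilon)$.
\item[(iii)] For $d=1$, $r>0$, $T\ge1$ and $\varepsilon\ge n^{-2r}/T$: $\F$ has a local potential with $\int_0^T\norm{V(t)}_{C^r}dt\le M$, and $\err{\widehat\F-\F}\gtrsim\varepsilon+n^{-(s+r)}/\log(en)$.
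\end{itemize}
\end{theorem}

Thus $R_r$ is the minimax rate over $\Fc_r$ for every non-exceptional $s$. The bound \eqref{eq:old} is uniform over all potentials, and by (ii) the best bound of that kind is of order $R_0$. In particular, the factor $\sqrt{\log\log n}$ at $2s=d$ is necessary when $n\asymp\varepsilon^{-2}$, and no better power of $n$ is possible without an assumption on the potential.

The hard potentials in (i) have rank at most one and are in general nonlocal. Part (iii) shows that in one dimension the exponent $s+r$ is also sharp for local potentials, in the stated range of $\varepsilon$.

The proof, in Appendix \ref{app:lower}, answers every query as if the potential were zero. It then hides a perturbation in a direction that the queries have barely measured. Each term of \eqref{eq:rate} comes from a different choice of direction.

\subsection{Refined Bounds Under Other Forms of Access to the PDE Solver}\label{sec:access}

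We first assume only what \cite{PST} assumes about the solver. From now on let $\gamma_m^2=\sum_{p\le m}p^{-2s/d}$, which has the order given in \eqref{eq:old}.

\begin{theorem}[Accuracy on Fourier Modes Only]\label{thm:modes}
Suppose the only guarantee is $\norm{\Ps(\varphi_k)-\F\varphi_k}\le\varepsilon$ for all $k$. Then, for all $s>0$ and $r\ge0$, the minimax error over $\Fc_r$ is of order
\[
n^{-s/d}+\min_{1\le m\le n}\big\{\varepsilon\gamma_m+m^{-(s+r)/d}\big\},
\]
and a unitary estimator attains it.
\end{theorem}

Superpositions are therefore necessary for a faster rate in $n$ over $\Fc_r$. The solver term improves even without them. For $2s<d$ the rate is $n^{-s/d}+\varepsilon^{2(s+r)/(d+2r)}$, while \eqref{eq:old} is at least of order $\varepsilon^{2s/d}$ for every $n$.

Next we let the learner randomize. This removes the last term of \eqref{eq:rate} and otherwise gains at most a logarithmic factor.

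\begin{theorem}[Randomized Learners]\label{thm:random}
Under Assumption \ref{ass:solver}, there is a unitary estimator with random nonadaptive queries such that, for all $\F\in\Fc_r$,
\[
\E\err{\widehat\F_n-\F}\lesssim\rho_r(n,\varepsilon)+(\varepsilon^2/n)^{s/d},
\]
with an extra factor $\log^C(en)$ if $s=rd/(d+2r)$. Conversely, every (measurable) randomized adaptive learner satisfies
\[
\sup_{\F\in\Fc_r,\ \Ps}\E\err{\widehat\F-\F}\gtrsim\varepsilon+n^{-\frac{s+r}d}+\Big(\frac{\varepsilon^2}n\Big)^{\frac sd}+\Big(\frac{\varepsilon^2}{\log(en)}\Big)^{\frac{s+r}{d+2r}}.
\]
\end{theorem}

By the choices of $m$ made for the table above, the two right-hand sides agree up to a constant for $2s>d$, and up to a factor $O(\sqrt{\log(en)})$ in general. Both theorems are proved in Appendix \ref{app:access}.

\section{Time Generalization}

If $V$ does not depend on time, the wave at time $qT$ is $\F^q\psi$, and we predict it by $\widehat\F_n^q\psi$.

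\begin{corollary}\label{cor:time}
In the setting of Theorem \ref{thm:upper}, let $s$ be non-exceptional and let $\F$ have a bounded time-independent potential $V$. If $s>2$, assume also that $V$ is bounded on $\Hc^{s-2}$. Then there is a constant $C_V$, independent of $q,T,n,\varepsilon$, such that
\[
\err{\widehat\F_n^q-\F^q}\lesssim C_V\,q\,R_r(n,\varepsilon)\qquad\text{for all }q\ge1.
\]
\end{corollary}

This includes local potentials $V\in\Hc^p$ with $p\ge s$ and $p>d/2$. For these, the bound in \cite[Corollary 8(iii)]{PST} is exponential in $q$, and improving it was left open. The proof in Appendix \ref{app:time} combines the telescoping argument of \cite{PST} with the standard conservation of energy norms. It gives linear growth for their estimator too, under their assumption that the solver preserves inner products.

\section{Discussion}

The rate \eqref{eq:old} treats $\F$ as an arbitrary bounded operator and spends one solver call on each mode. A smooth potential couples distant frequencies only weakly, so one call can serve many modes, and the exponent rises from $s/d$ to $(s+r)/d$ whenever $s+r\ge d/2$.

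Some questions remain. We have not determined the logarithms at the two exceptional values of $s$, or for randomized learners when $2s\le d$. For $r>0$ and $d\ge2$ our lower bound uses nonlocal potentials, so local potentials may allow still faster rates. Finally, like \cite{PST}, we count solver calls. Combs contain higher frequencies than the first $n$ modes, and a model that charges for spatial resolution could lead to a different optimal design.

\appendix

\section{Proofs of Lemma \ref{lem:decay} and Proposition \ref{prop:unitary}}\label{app:basic}

\begin{proof}[Proof of Lemma \ref{lem:decay}]
Suppose $\dist(S,S')\ge b+b'$, and let $N=\{k:\dist(k,S)<b'\}$. Inserting $\Pi_N+\Pi_{N^c}$ between $A$ and $B$ in $\Pi_{S'}AB\Pi_S$ gives
\[
\omega_{AB}(b+b')\le\omega_A(b)\norm B+\norm A\,\omega_B(b').
\]
Splitting $b$ into $p$ equal parts, we get $\omega_{A_1\cdots A_p}(b)\le p\,(b/p)^{-r}\prod_i[A_i]_r$.

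The free evolution commutes with every $\Pi_S$. Hence $V_\circ(t)=e^{-\ii t\Delta}V(t)e^{\ii t\Delta}$ satisfies $[V_\circ(t)]_r=[V(t)]_r$. In the norm-convergent Dyson series
\[
\F=\F_0\sum_{p\ge0}(-\ii)^p\int_{T\ge t_1\ge\dots\ge t_p\ge0}V_\circ(t_1)\cdots V_\circ(t_p)\,dt,
\]
the term $p=0$ contributes nothing to $\omega_\F(b)$. The term $p\ge1$ contributes at most $b^{-r}p^{r+1}M^p/p!$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:unitary}]
Let $X=X_\Lambda$ and $Y=\widetilde\F X$. Minimize $\delta^2$ over linear contractions $B:X\to Y$ subject to
\begin{equation}\label{eq:sdp}
\norm x^2+\norm{\widetilde\F x}^2-2\re\ip{Bx}{\widetilde\F x}\le\delta^2\norm x_{\Hc^s}^2\qquad(x\in X).
\end{equation}
This is a semidefinite program, and the minimum is attained by compactness. For $B=\proj_Y\F|_X$, the left side of \eqref{eq:sdp} equals $\norm{\F x-\widetilde\F x}^2$. So the optimal $\delta$ is at most $\err{\widetilde\F-\F}$.

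Take an optimal $B$ and an isometry $Z:X\to Y^\perp$, and put $\widehat\F x=Bx+Z(\Id-B^*B)^{1/2}x$. This is an isometry on $X$, and $\norm{\widehat\F x-\widetilde\F x}^2$ is the left side of \eqref{eq:sdp}. Extend it to a unitary operator on $L^2$. Then
\[
(\widehat\F-\F)\psi=(\widehat\F-\widetilde\F)\Pi_\Lambda\psi+\widehat\F\Pi_{\Lambda^c}\psi+(\widetilde\F-\F)\psi.
\]
The middle term has norm $\norm{\Pi_{\Lambda^c}\psi}=\norm{(\F-\widetilde\F)\Pi_{\Lambda^c}\psi}$. Each of the three terms therefore has norm at most $\err{\widetilde\F-\F}\norm\psi_{\Hc^s}$.
\end{proof}

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

\subsection{Estimates at a Single Scale}

\begin{lemma}[Gluing]\label{lem:glue}
Suppose $\norm{\Pi_{Q^+}(G_Q-\F)\Pi_Q}\le\eta$ for every tile $Q$ of side $b$ in $\Lambda_j$. Then the glued operator $G$ satisfies $\norm{G-\F\Pi_{\Lambda_j}}\le3^d(\eta+5\omega_\F(b))$.
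\end{lemma}

\begin{proof}
Color the tiles with $3^d$ colors according to $k_Q$ modulo $3b$. Within one color the sets $Q^+$ are disjoint. With sums and unions over the tiles of one color, that color contributes to $G-\F\Pi_{\Lambda_j}$ the operator
\[
\sum_Q\Pi_{Q^+}(G_Q-\F)\Pi_Q-\Pi_{(\bigcup Q^+)^c}\F\Pi_{\bigcup Q}-\sum_{Q\ne Q'}\Pi_{Q^+}\F\Pi_{Q'}.
\]
The first term is block diagonal, so its norm is at most $\eta$. The second has norm at most $\omega_\F(b)$. For the third we use the usual decoupling identity. Let $\mathcal I$ contain each tile independently with probability $\frac12$. Then
\[
\sum_{Q\ne Q'}\Pi_{Q^+}\F\Pi_{Q'}=4\,\E\Big[\Pi_{\bigcup_{Q\in\mathcal I}Q^+}\,\F\,\Pi_{\bigcup_{Q'\notin\mathcal I}Q'}\Big].
\]
The two unions are at distance greater than $b$, so this has norm at most $4\omega_\F(b)$.
\end{proof}

\begin{lemma}[Nets]\label{lem:net}
Net queries give $\norm{(G_Q-\F)\Pi_Q}\le4\varepsilon(1+|Q|/\ell)^{1/2}$.
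\end{lemma}

\begin{proof}
Let $\nu$ be the norm of $G_Q-\F$ on the span of one group. This map has size at most $2\varepsilon$ at each net point. Thus $\nu\le2\varepsilon+\nu/2$, that is, $\nu\le4\varepsilon$. Now apply Cauchy--Schwarz over the $\lceil|Q|/\ell\rceil$ groups.
\end{proof}

\begin{lemma}[Combs]\label{lem:comb}
If $r>0$, comb queries followed by gluing give
\[
\norm{G-\F\Pi_{\Lambda_j}}\lesssim\varepsilon(2^j/a)^{d/2}b^{d/2}+b^{-r}+a^{-r}(2^j/a)^\kappa.
\]
\end{lemma}

\begin{proof}
Fix $Q\in\Cc$ and a unit vector $x\in\mathbb C^{b^d}$. By \eqref{eq:comb},
\begin{equation}\label{eq:cross}
(G_Q-\F)U_Qx=L^{1/2}\sum_px_p\big(\Ps(u_{\Cc,p})-\F u_{\Cc,p}\big)+\F\sum_{Q'\in\Cc\setminus\{Q\}}U_{Q'}x.
\end{equation}
The first term has norm at most $\varepsilon L^{1/2}b^{d/2}$.

In the second term, write $Q'=Q+az$ and collect the tiles with $2^\nu\le|z|_\infty<2^{\nu+1}$, for $\nu\ge0$. There are at most $2^{(\nu+2)d}$ of them, and the vectors $U_{Q'}x$ are orthonormal. Their distance from $Q^+$ is at least $a2^\nu-2b\ge a2^{\nu-1}$. After applying $\Pi_{Q^+}$, the second term therefore has norm at most
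\[
\sum_{1\le2^\nu\le2^j/a}K(a2^{\nu-1})^{-r}2^{(\nu+2)d/2}\lesssim a^{-r}(2^j/a)^\kappa,
\]
because $\kappa>0$ and $\kappa\ge d/2-r$. Lemma \ref{lem:glue} finishes the proof.
\end{proof}

\subsection{Summing Over Scales}

For $n<100$ we have $R_r\gtrsim1$ and there is nothing to prove. Otherwise $2^{Jd}\asymp n$ and $2^{\mu d}\asymp m$. Write $\rho=\rho_r(n,\varepsilon)$ and $e_j=\norm{G_j-\F\Pi_{\Lambda_j}}$. Every $k\in S_j$ satisfies $(1+|k|_2^2)^{1/2}\ge2^{j-2}$. Proposition \ref{prop:unitary} and Cauchy--Schwarz give
\begin{equation}\label{eq:split}
\err{\widehat\F_n-\F}\lesssim\Big(\sum_{j\le J}2^{-2js}e_j^2\Big)^{1/2}+2^{-Js}\sum_{i\ge1}2^{-is}e_{J+i}.
\end{equation}

\noindent\textbf{Low Frequencies.} By Lemmas \ref{lem:glue} and \ref{lem:net},
\[
e_j^2\lesssim\varepsilon^2(1+2^{jd}/\ell_j)\quad(j\le\mu),\qquad
e_j^2\lesssim\varepsilon^2(1+2^{\mu d}/\ell_j)+2^{-2\mu r}\quad(\mu<j\le J).
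\]
Since $\ell_\mu\le(1+j-\mu)\ell_j$ for $\mu<j\le J$, it follows that
\begin{equation}\label{eq:low}
\sum_{j\le J}2^{-2js}e_j^2\lesssim\varepsilon^2\Big(1+\sum_{j\le\mu}\frac{2^{j(d-2s)}}{\ell_j}\Big)+2^{-2\mu(s+r)}.
\end{equation}
For $1\le j\le\mu$, there are at least $2^{jd}/2$ integers $p$ in $(2^{(j-1)d},2^{jd}]$. Each satisfies $p\le m$, $p^{-2s/d}\ge2^{-2js}$ and $\log(en/p)\lesssim\ell_j$. So the bracket in \eqref{eq:low} is $\lesssim\Gamma_{m,n}^2$, and the first term of \eqref{eq:split} is $\lesssim\rho$.

\medskip\noindent\textbf{High Frequencies.} If $r=0$, then $e_j=1$ for $j>J$. The second term of \eqref{eq:split} is then $\lesssim n^{-s/d}\le\rho$, and we are done.

Let $r>0$ and $\beta=2\sigma/d=2r/(d+2r)$. The choice of $b_i$ gives $\varepsilon_ib_i^{d/2}\le b_i^{-r}$, and its maximality gives $b_i^{-r}\lesssim a_i^{-r}+\varepsilon_i^\beta$. By Lemma \ref{lem:comb} and $2^J/a_i<2w_i^2$,
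\begin{equation}\label{eq:high}
e_{J+i}\lesssim\varepsilon_i^\beta+a_i^{-r}(2^{J+i}/a_i)^\kappa\lesssim w_i^Cg(i)\qquad(1\le i<I).
\end{equation}
This also holds if $a_i<4$ or $\varepsilon_i>1$, since then $e_{J+i}=1$ and the middle expression is $\gtrsim1$.

The sequence $2^{-is}g(i)$ is the sum of two geometric sequences, with ratios $2^{\sigma-s}$ and $2^{\kappa-s}$. Let $(x_i)$ be either one, and consider $\Sigma=\sum_{1\le i<I}w_i^Cx_i$. We may assume $I\ge2$.
\begin{itemize}
\item If the ratio is below $1$, then $w_i\le i$ gives $\Sigma\lesssim x_0\le g(0)$.
\item If it is above $1$, then $w_i\le I-i$ and $g(I-1)<1$ give $\Sigma\lesssim x_{I-1}\lesssim2^{-Is}$.
\item It equals $1$ only if $s$ is exceptional. Then $\Sigma\le I^{C+1}g(0)$, and $I\le1+Jr/\kappa\lesssim\log(en)$.
\end{itemize}
The scales $i\ge I$ have $e_{J+i}=1$ and add $O(2^{-Is})$. Apart from the logarithmic factor in the exceptional case, the second term of \eqref{eq:split} is thus
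\begin{equation}\label{eq:three}
\lesssim n^{-(s+r)/d}+\varepsilon^\beta n^{-s/d}+2^{-(J+I)s}.
\end{equation}

\noindent\textbf{Comparison with the Rate.} The first term of \eqref{eq:three} is at most $\rho$. For the second, let $\lambda=\log(en/m)$. The indices $m/2\le p\le m$ in \eqref{eq:rho} give $\Gamma_{m,n}^2\gtrsim m^{1-2s/d}/\lambda$. Since $\beta/2=(1-\beta)r/d$,
\[
\rho\ge(\varepsilon\Gamma_{m,n})^\beta\big(m^{-(s+r)/d}\big)^{1-\beta}\gtrsim\varepsilon^\beta m^{-s/d}\lambda^{-\beta/2}\gtrsim\varepsilon^\beta n^{-s/d}.
\]
For the third term, $g(I)\ge1$ implies $2^{-I}\lesssim\varepsilon^{2/d}$ or $2^{-I}\lesssim2^{-Jr/\kappa}$. Hence
\[
2^{-(J+I)s}\lesssim(\varepsilon^2/n)^{s/d}+n^{-\frac sd(1+r/\kappa)}.
\]
If $\kappa\le s$, the last term is at most $n^{-(s+r)/d}$. Otherwise $s+r<d/2$ and $\kappa=d/2-r$, and it equals $n^{-s/(d-2r)}$. So \eqref{eq:three} is $\lesssim R_r(n,\varepsilon)$.\qed

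\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

List the Fourier modes as $\phi_1=\varphi_0,\phi_2,\dots$ in order of increasing $|k|_2$, and let $Y_m$ be the span of the first $m$. The $p$-th mode has $1+|k|_2^2\asymp p^{2/d}$. Consequently, for $h\in Y_m$ and $A=\proj_{Y_m}A\proj_{Y_m}$,
\begin{equation}\label{eq:Ym}
\norm h_{\Hc^{-s}}\gtrsim m^{-s/d}\norm h,\qquad[A]_r\lesssim m^{r/d}\norm A.
\end{equation}
The second bound holds because $\omega_A(b)=0$ for $b>Cm^{1/d}$.

Let $u_1,\dots,u_n$ be the queries made when the solver is $\F_0$ itself. Suppose $\norm{(\F-\F_0)u_i}\le\varepsilon$ for all $i$. The solver that returns $\F_0u$ at these queries and $\F u$ elsewhere satisfies Assumption \ref{ass:solver} for $\F$. The learner gives the same output in both cases, so
\begin{equation}\label{eq:two}
\text{its error is at least }\tfrac12\err{\F-\F_0}\text{ for one of }\F_0\text{ and }\F.
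\end{equation}

\subsection{Proof of Part (i)}

\begin{lemma}\label{lem:walk}
Let $v_1,\dots,v_N\in\mathbb R^m$ have Euclidean norm at most $1$, where $m\le N$, and let $\lambda_1\ge\dots\ge\lambda_m>0$. There is $x\in\mathbb R^m$ with $|v_i\cdot x|\le1$ for all $i$ and
\[
\sum_{p=1}^m\lambda_px_p^2\ge\frac14\sum_{p=1}^m\frac{\lambda_p}{\log(4N/p)}.
\]
\end{lemma}

\begin{proof}
We run the walk of \cite{LM} in continuous time. Let $B$ be a standard Brownian motion in $\mathbb R^m$, let $x(0)=0$, and let $dx(t)=\Theta_t\,dB(t)$. Here $\Theta_t$ projects onto the orthogonal complement of the \emph{tight} vectors, namely those with $|v_i\cdot x(t)|=1$. A tight vector stays tight. The process is thus defined piecewise between at most $N$ hitting times, and it never violates a constraint.

Each $v_i\cdot x(t)$ is a continuous martingale with quadratic variation at most $t$. So $v_i$ is tight at time $t$ with probability at most $2e^{-1/(2t)}$. Let $N_t$ be the number of tight vectors, and let $t_p=1/(2\log(4N/p))<1$. For $t\le t_p$ we have $\E N_t\le p/2$, and hence $\Pr(N_t<p)\ge\frac12$.

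The projection $\Id-\Theta_t$ has rank at most $N_t$, so $\tr(\operatorname{diag}(\lambda)\Theta_t)\ge\sum_{p>N_t}\lambda_p$. By the It\^o isometry,
\[
\E\sum_p\lambda_px_p(1)^2=\int_0^1\E\tr(\operatorname{diag}(\lambda)\Theta_t)\,dt\ge\sum_p\lambda_p\int_0^1\Pr(N_t<p)\,dt\ge\frac12\sum_p\lambda_pt_p.
\]
Some realization of $x(1)$ attains at least this value.
\end{proof}

\noindent\textbf{Defining the Potential.} For a self-adjoint $W$ with range in some $Y_m$, let $V(t)=T^{-1}e^{\ii t\Delta}We^{-\ii t\Delta}$. Differentiation shows that the evolution operator at time $t$ is $e^{\ii t\Delta}e^{-\ii tW/T}$. If $[W]_r\le\min\{1,M\}$, then $\F_W=\F_0e^{-\ii W}$ belongs to $\Fc_r$. By the spectral theorem it also satisfies
\begin{equation}\label{eq:FW}
\tfrac12\norm{Wu}\le\norm{(\F_W-\F_0)u}\le\norm{Wu}\qquad(u\in L^2).
\end{equation}
For a trigonometric polynomial $h\ne0$, put $W_h=h\otimes h/\norm h$. Then $\norm{W_h}=\norm h$, $\norm{W_hu}=|\ip uh|$ and $\err{W_h}=\norm h_{\Hc^{-s}}$. Call $h$ \emph{hidden} if
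\[
[W_h]_r\lesssim1\qquad\text{and}\qquad|\ip{u_i}h|\le\varepsilon\ \text{ for all }i.
\]
Apply \eqref{eq:two} and \eqref{eq:FW} to $W=cW_h$ with a small constant $c\le\frac12$. This shows that every hidden $h$ forces an error $\gtrsim\norm h_{\Hc^{-s}}$. It remains to find a hidden vector for each term of \eqref{eq:rate}.

\medskip\noindent\textbf{The First Term.} There is $h\in Y_{n+1}$ of norm $n^{-r/d}$ that is orthogonal to all the queries. By \eqref{eq:Ym}, it is hidden and gives the lower bound $n^{-(s+r)/d}$.

Next let $\varepsilon>0$ and $m\le n$. Apply Lemma \ref{lem:walk} with $N=2n$ and $\lambda_p=\norm{\phi_p}_{\Hc^{-s}}^2$ to the real and imaginary parts of the vectors $(\ip{u_i}{\phi_p})_{p\le m}$. Both $h=\varepsilon2^{-1/2}\sum_px_p\phi_p$ and $h=\varepsilon\phi_1$ satisfy $|\ip{u_i}h|\le\varepsilon$. One of them has $\norm h_{\Hc^{-s}}\gtrsim\varepsilon\Gamma_{m,n}$. If its norm exceeds $m^{-r/d}$, scale it down to that norm. By \eqref{eq:Ym}, the resulting vector is hidden and gives the lower bound
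\begin{equation}\label{eq:maxmin}
\min\{\varepsilon\Gamma_{m,n},\ m^{-(s+r)/d}\}.
\end{equation}

Now take the least $m\le n$ with $\varepsilon\Gamma_{m,n}\ge m^{-(s+r)/d}$. If there is none, then $\rho_r\le2n^{-(s+r)/d}$, and the first construction suffices. Otherwise \eqref{eq:maxmin} equals $m^{-(s+r)/d}$. This is $\gtrsim\rho_r$, since $\rho_r\le2(m-1)^{-(s+r)/d}$ if $m\ge2$, and $\rho_r\le3$ always.

\medskip\noindent\textbf{The Second Term.} Let $\varepsilon>0$. Each query has at most $\varepsilon^{-2}$ Fourier coefficients of modulus greater than $\varepsilon$. So some $p\le n\varepsilon^{-2}+1$ satisfies $|\ip{u_i}{\phi_p}|\le\varepsilon$ for all $i$. For $h=\phi_p$ the operator $W_h$ is diagonal, so $[W_h]_r=1$. Thus $h$ is hidden, and $\norm h_{\Hc^{-s}}\gtrsim(\varepsilon^2/n)^{s/d}$.

\medskip\noindent\textbf{The Third Term.} Here $2r<d$. Let $m=\lceil(4n)^{d/(d-2r)}\rceil$, and let $E$ be the span of the vectors $\proj_{Y_m}u_i$. Since $\sum_{p\le m}\norm{\proj_E\phi_p}^2\le n$, some $p\le m$ has
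\[
\norm{\proj_E\phi_p}\le(n/m)^{1/2}\le\tfrac12m^{-r/d}.
\]
The vector $h=\phi_p-\proj_E\phi_p\in Y_m$ is orthogonal to all the queries, and $\frac12\le\norm h\le1$. Also $\norm{h\otimes h-\phi_p\otimes\phi_p}\le m^{-r/d}$. Applying \eqref{eq:Ym} to this difference gives $[W_h]_r\lesssim1$. Thus $h$ is hidden, and $\norm h_{\Hc^{-s}}\gtrsim m^{-s/d}\asymp n^{-s/(d-2r)}$.\qed

\subsection{Proof of Part (ii)}

We need to approximate $\F_W$ on several states at once by a local potential. The first and last steps of the next proof follow the method of \cite{DN,BP}. The middle step uses the Talbot effect \cite{BK}.

\begin{lemma}\label{lem:control}
For every trigonometric polynomial $h$ and every $\theta\in\mathbb R$, the operator $\F_0e^{\ii\theta h\otimes h}$ is a strong limit of evolution operators of local potentials in $C^\infty([0,T]\times\T^d)$.
\end{lemma}

\begin{proof}
Let $\Uc_\tau$ be the strong closure, within the unitary group, of the evolution operators over intervals $[0,t]$ with $0<t\le\tau$ and real $V\in C_c^\infty((0,t)\times\T^d)$. Concatenation gives $\Uc_\tau\Uc_{\tau'}\subseteq\Uc_{\tau+\tau'}$. Hence $\Uc=\bigcap_{\tau>0}\Uc_\tau$ is a closed semigroup.

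\emph{Phases.} Let $f$ be smooth and real, and let $0\le\chi\in C_c^\infty(0,1)$ have integral $1$. Take $V=\tau^{-1}\chi(t/\tau)f$. For smooth $\psi$, the function $\exp(-\ii f\int_0^{t/\tau}\chi)\psi$ solves the equation up to its own Laplacian, which is bounded uniformly in $\tau$. By Duhamel's formula, the solution at time $\tau$ is $e^{-\ii f}\psi+O(\tau)$. Thus $e^{-\ii f}\in\Uc$. By dominated convergence, the same holds for all bounded measurable real $f$.

\emph{One projection.} Let $N$ be even. Identify $\psi$ with the family of vectors $(\psi(y+j/N))_{j\in(\Z/N\Z)^d}$, for $y\in[0,1/N)^d$. A Fourier multiplier whose symbol $\zeta(k)$ is $N$-periodic acts on each of these vectors as $\Phi^{-1}\operatorname{diag}(\zeta)\Phi$, where $\Phi_{kj}=N^{-d/2}e^{-2\pi\ii k\cdot j/N}$. This can be checked on each $\varphi_k$.

At time $t=1/(4\pi N)$, the free evolution has the $N$-periodic symbol $e^{-\ii\pi|k|_2^2/N}$. Completing the square shows that its matrix is
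\[
zN^{-d/2}e^{\ii\pi|j-j'|_2^2/N}=z\,e^{\ii\pi|j|_2^2/N}\,\Phi_{jj'}\,e^{\ii\pi|j'|_2^2/N}
\]
for a constant $z$, and $|z|=1$ by unitarity. Diagonal unitary matrices act as phases, so $\Phi\in\Uc_{1/N}$. Since $\Phi^{-1}=\Phi^3$, every unimodular $N$-periodic multiplier lies in $\Uc_{5/N}$. Take the symbol equal to $e^{\ii\theta}$ on $N\Z^d$ and to $1$ elsewhere, and let $N\to\infty$. This gives $e^{\ii\theta\Pi_0}\in\Uc$, where $\Pi_0=\varphi_0\otimes\varphi_0$.

\emph{Commutators.} Let $\mathfrak g$ be the set of bounded self-adjoint $A$ with $e^{\ii\theta A}\in\Uc$ for all real $\theta$. By the Lie product and commutator formulas, $\mathfrak g$ is a real vector space that is closed under $(A,A')\mapsto\ii[A,A']$. It contains $\Pi_0$ and all bounded real functions. For a trigonometric polynomial $v$ of mean zero, let $B_v=v\otimes\varphi_0+\varphi_0\otimes v$. For such $v$, and for real $f$ of the same kind,
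\[
\ii[f,\Pi_0]=B_{\ii f},\qquad\ii[B_v,\Pi_0]=B_{\ii v},\qquad\ii[B_v,B_{\ii v}]=2v\otimes v-2\norm v^2\Pi_0.
\]
So $\mathfrak g$ contains every $B_v$ and every $v\otimes v$. Writing $h=\alpha\varphi_0+v$, we obtain $h\otimes h=|\alpha|^2\Pi_0+B_{\bar\alpha v}+v\otimes v\in\mathfrak g$.

Hence $e^{\ii\theta h\otimes h}$ is a strong limit of evolution operators $A_\nu$ over times $t_\nu\to0$. Extending their potentials by zero to $[0,T]$ gives $e^{\ii(T-t_\nu)\Delta}A_\nu\to\F_0e^{\ii\theta h\otimes h}$.
\end{proof}

Part (i), with $r=0$ and $M=1$, provides $W=cW_h$ and a unit vector $\psi$ such that
\[
\norm{(\F_W-\F_0)u_i}\le\varepsilon/2\ \text{ for all }i,\qquad\norm{(\F_W-\F_0)\psi}\gtrsim R_0(n,\varepsilon)\norm\psi_{\Hc^s}.
\]
By Lemma \ref{lem:control}, the evolution operator $\F$ of a smooth local potential can be made arbitrarily close to $\F_W$ on $u_1,\dots,u_n,\psi$. Since $\varepsilon>0$, we can then apply \eqref{eq:two} to $\F$.\qed

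\subsection{Proof of Part (iii)}

The constant potential $c\varepsilon/T$ gives the term $\varepsilon$ by \eqref{eq:two}. We turn to the other term.

\medskip\noindent\textbf{Two Flat Waves.} We use the Salem--Zygmund argument. The vectors in $X_{\{1,\dots,2n\}}$ that are orthogonal to all the queries form a space of dimension at least $n$. Let $z$ be a standard complex Gaussian vector in this space. Then $\norm z^2\ge n/2$ with probability at least $\frac12$.

Each value $(e^{\ii t\Delta}z)(x)$ is Gaussian with variance at most $2n$. As a function of $(2\pi t,x)$, it is a trigonometric polynomial of degree $O(n^2)$. By Bernstein's inequality, its supremum is at most twice its maximum over a fixed grid of $O(n^4)$ points. A union bound shows that this supremum is $O(\sqrt{n\log(en)})$ with probability greater than $\frac12$.

Normalizing, we get a unit vector $f_1$, orthogonal to the queries, with $\sup_{t,x}|e^{\ii t\Delta}f_1|\lesssim\sqrt{\log(en)}$. Choose $f_2\in X_{\{2n+1,\dots,4n\}}$ in the same way.

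\medskip\noindent\textbf{Defining the Potential.} Let $v(t)=2\re\big(e^{\ii t\Delta}f_1\,\overline{e^{\ii t\Delta}f_2}\big)$. It has period $1/(2\pi)$ in $t$ and satisfies $\norm{v(t)}_\infty\lesssim\log(en)$. By Bernstein's inequality, $\norm{v(t)}_{C^r}\lesssim n^r\log(en)$.

For integers with $l'\ne k'$, the equations $l-k=l'-k'$ and $l^2-k^2=l'^2-k'^2$ force $(l,k)=(l',k')$. Since $f_1$ and $f_2$ have disjoint frequencies, comparing matrix entries shows that the average of $e^{-\ii t\Delta}v(t)e^{\ii t\Delta}$ over one period is
\[
W=f_1\otimes f_2+f_2\otimes f_1.
\]
Put $N=\lfloor2\pi T\rfloor\ge T$ and $\eta=cn^{-r}/\log(en)$. Let $V=2\pi\eta v/N$ during the first $N$ periods and $V=0$ afterwards. For small $c$ we have $\int_0^T\norm{V(t)}_{C^r}dt\le M$.

\medskip\noindent\textbf{Establishing the Lower Bound.} Over one period, $\int\norm{V(t)}_\infty dt\lesssim cn^{-r}/N$. The Dyson series of $e^{-\ii t\Delta}V(t)e^{\ii t\Delta}$ over that period is therefore within $O(c^2n^{-2r}/N^2)$ of $e^{-\ii\eta W/N}$. Multiplying these $N$ unitary operators gives
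\[
\norm{\F-\F_0e^{-\ii\eta W}}\le Cc^2n^{-2r}/N\le\min\{\varepsilon,\eta/4\}
\]
for small $c$, where we used $n^{-r}\log(en)\lesssim1$. As $Wu_i=0$ for all $i$, \eqref{eq:two} applies. Finally $Wf_1=f_2$, so $\norm{(\F-\F_0)f_1}\ge\eta/2-\eta/4$, while $\norm{f_1}_{\Hc^s}\lesssim n^s$.\qed

\section{Proofs of Theorems \ref{thm:modes} and \ref{thm:random}}\label{app:access}

\begin{proof}[Proof of Theorem \ref{thm:modes}]
For the upper bound, we may assume $n\ge100$. Let $m$ attain the minimum in the statement, and query the modes in $\Lambda_J$. In Section \ref{sec:estimator}, replace each net fit by $G_Q\varphi_k=\Ps(\varphi_k)$, whose error is at most $\varepsilon|Q|^{1/2}$. Set $G_j=0$ for $j>J$. Then \eqref{eq:low} holds with $\ell_j=1$, and its bracket is $\lesssim\gamma_m^2$. The second term of \eqref{eq:split} is $\lesssim n^{-s/d}$.

For the lower bound, follow the proof of Theorem \ref{thm:lower}(i). The condition $|\ip{u_i}h|\le\varepsilon$ is now needed only for queries that are Fourier modes. One of $\phi_1,\dots,\phi_{n+1}$ is never queried. It is hidden and gives the bound $n^{-s/d}\ge n^{-(s+r)/d}$. The vector $h=\varepsilon\sum_{p\le m}\phi_p$ has $\norm h_{\Hc^{-s}}\asymp\varepsilon\gamma_m$. After the same rescaling, it gives \eqref{eq:maxmin} with $\gamma_m$ in place of $\Gamma_{m,n}$. The argument that follows \eqref{eq:maxmin} is unchanged.
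\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:random}]
\textbf{Upper Bound.} For $r=0$ this is Theorem \ref{thm:upper}. For $r>0$, make two changes to Section \ref{sec:estimator}. Set $\kappa=s/2$, and let the maps $U_Q:\mathbb C^{b^d}\to X_Q$ in \eqref{eq:comb} be independent Haar-distributed unitaries. Only the last term of \eqref{eq:cross} needs a new estimate.

Put $D=b^d$. For fixed unit vectors $x\in\mathbb C^D$ and $y\in X_{Q^+}$, consider
\[
Z=\sum_{Q'\in\Cc\setminus\{Q\}}\re\ip{U_{Q'}x}{\Pi_{Q'}\F^*y}.
\]
The vectors $U_{Q'}x$ are independent and uniform on unit spheres in real dimension $2D$. Also $\sum_{Q'}\norm{\Pi_{Q'}\F^*y}^2\le\omega_\F(a/2)^2$. Hence
\[
\E e^{\lambda Z}\le\exp\big(\lambda^2\omega_\F(a/2)^2/(4D)\big)\qquad(\lambda\in\mathbb R).
\]
The operator norm of $\Pi_{Q^+}\F\sum_{Q'\ne Q}U_{Q'}$ is at most twice the maximum of $Z$ over $\frac14$-nets of the two unit spheres, which have $e^{O(D)}$ points. There are at most $2^{jd}$ tiles. So the expected maximum of this norm over all tiles is $\lesssim a^{-r}(1+j/D)^{1/2}$.

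For $j=J+i$ and $(a,b)=(a_i,b_i)$, this quantity is $\lesssim b^{-r}$. That is clear if $D\ge j$. If $D<j$, then $b\le j$, $j\le J+I\lesssim1+J$ and $a\ge2^{J-1}/I^2$, so
\[
(b/a)^r(1+j)^{1/2}\lesssim2^{-Jr}(1+J)^C\lesssim1.
\]
By Lemma \ref{lem:glue}, \eqref{eq:high} therefore holds for $\E e_{J+i}$. The rest of Appendix \ref{app:upper} applies with $\kappa<s$, so the last term of \eqref{eq:rate} does not arise.

\medskip\noindent\textbf{Lower Bound: Terms Involving $\varepsilon$.} Let $\varepsilon>0$. Suppose $h$ is a random trigonometric polynomial that always satisfies $[W_h]_r\lesssim1$ and $\norm h_{\Hc^{-s}}\ge\delta$. Suppose also that
\[
\Pr(|\ip uh|>\varepsilon)\le1/(2n)\qquad\text{for every fixed unit vector }u.
\]
For $\F=\F_{cW_h}$, let the solver return $\F_0u$ if $|\ip uh|\le\varepsilon$, and $\F u$ otherwise. Run the learner with this solver and with $\F_0$, using the same random seed, independent of $h$. By a union bound over the queries of the second run, the two runs coincide with probability at least $\frac12$. The sum of the two expected errors is thus $\gtrsim\delta$. We apply this to three choices of $h$.
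\begin{itemize}
\item The fixed vector $h=\varepsilon\phi_1$ gives $\delta=\varepsilon$.
\item A uniformly random mode among the first $\lceil2n/\varepsilon^2\rceil$ gives $\delta\asymp(\varepsilon^2/n)^{s/d}$.
\item Let $m=\lceil(\varepsilon^{-2}\log(en))^{d/(d+2r)}\rceil$, and let $h$ be uniform on the sphere of radius $m^{-r/d}$ in $Y_{m+1}$. The probability above is at most $(1-\varepsilon^2m^{2r/d})_+^m\le1/(en)$. By \eqref{eq:Ym}, we may take $\delta\asymp m^{-(s+r)/d}$, which is the last term in the theorem.
\end{itemize}

\noindent\textbf{Lower Bound: The Term $n^{-(s+r)/d}$.} We use rotation invariance, as in \cite{BHSW}. Let $E$ be a uniformly random $4n$-dimensional subspace of $X=Y_{8n}$, and let $W=cn^{-r/d}\proj_E$. Then $\F_W\in\Fc_r$ by \eqref{eq:Ym}. Take the exact solver, whose answer to $u$ is equivalent to $\proj_Eu$, and fix the learner's seed.

Let $Z_i\subseteq X$ be the span of $\proj_Xu$ and $\proj_Eu$ over the first $i$ queries $u$. We claim that, given the first $i$ answers, the law of $E$ is invariant under the unitaries of $X$ that fix $Z_i$ pointwise. This holds for $i=0$. Given the first $i$ answers, the next query $u$ is determined. The map $E\mapsto\proj_Eu$ is equivariant under the compact subgroup that also fixes $\proj_Xu$. Conditioning on the value of this map therefore preserves, almost surely, invariance under the stabilizer of that value. This proves the claim by induction.

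Let $U$ be Haar-distributed on the unitaries of $X$ that fix $Z_n$ pointwise, and put $E'=UE$. Given all the answers, $E$ and $E'$ have the same law. The space $Z_n$ is invariant under $\proj_E$ and has dimension at most $2n$. Its orthogonal complement $Z'$ in $X$ thus satisfies $\dim Z'\ge6n$ and $2n\le\dim(E\cap Z')\le4n$. For a unit vector $v\in E\cap Z'$,
\[
\E_U\norm{(\proj_E-\proj_{E'})v}^2=1-\frac{\dim(E\cap Z')}{\dim Z'}\ge\frac13.
\]
Since $\norm{\proj_E-\proj_{E'}}\le1$, this norm has expectation at least $\frac13$. The two evolution operators differ by $(e^{-\ii cn^{-r/d}}-1)\F_0(\proj_E-\proj_{E'})$. Their expected distance in $\err{\cdot}$ is therefore $\gtrsim n^{-(s+r)/d}$. By the triangle inequality, the expected error of the learner is at least half of that distance.
\end{proof}

\section{Proof of Corollary \ref{cor:time}}\label{app:time}

Let $A=-\Delta+V+(\norm V+1)\Id$. It is self-adjoint with domain $\Hc^2$, and $A\ge\Id$. We claim that the domain of $A^{\theta/2}$ is $\Hc^\theta$ for $0\le\theta\le s$. For $\theta\le2$, this follows by interpolation.

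Let $2<\theta\le s$, and assume the claim for $\theta-2$. By interpolation, $V$ is bounded on $\Hc^{\theta-2}$. If $\psi$ is in the domain of $A^{\theta/2}$, then $\psi$ and $A\psi$ lie in $\Hc^{\theta-2}$. Hence so does $\Delta\psi$, which means $\psi\in\Hc^\theta$. Conversely, $\psi\in\Hc^\theta$ implies $A\psi\in\Hc^{\theta-2}$, so $\psi$ is in the domain of $A^{\theta/2}$. This proves the claim.

By the closed graph theorem, $\norm{A^{s/2}\psi}$ and $\norm\psi_{\Hc^s}$ are equivalent norms. The first is conserved by $\F$, which is a unitary function of $A$. Hence $\norm{\F^j\psi}_{\Hc^s}\le C_V\norm\psi_{\Hc^s}$ for all $j\ge0$. As in \cite[Theorem 7]{PST}, write
\[
\widehat\F_n^q-\F^q=\sum_{j=0}^{q-1}\widehat\F_n^{\,q-1-j}(\widehat\F_n-\F)\F^j.
\]
Since $\widehat\F_n$ is unitary, each summand has norm at most $C_V\err{\widehat\F_n-\F}$ from $\Hc^s$ to $L^2$. Theorem \ref{thm:upper} now gives the result.\qed

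\end{document}
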